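# From Inconsistency to Intermittency: Sharp Worst-Case Laws for Loss Spikes under Time-Varying Step Asynchronism

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that federated clients have non-negative, smooth, strongly convex losses, and that their numbers of local steps differ by a factor of at most $\rho>1$. If these numbers are fixed, FedAvg with a vanishing learning rate settles at a loss of at most $\rho F^*$, where $F^*>0$ is the optimal loss. We determine what remains of this guarantee when the numbers change between rounds. In the small-learning-rate limit, the worst-case long-run fraction of rounds with loss above $\Lambda F^*$ is $\Theta(\Lambda^{-p})$, where

$$p=1+\frac{M}{(M-1)(\rho-1)}$$

for every number of clients $M\ge2$. For quadratic losses and an unrestricted number of clients, the exact exponent is $(\rho+1)/(\sqrt\rho-1)^2$. The worst case is over schedules, dimensions and condition numbers, and the hidden constants depend only on $\rho$. For an unrestricted number of clients, we also find both exponents for FedaGrac at every calibration rate below one.

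## 1 Introduction

Federated learning trains one model on many devices, and faster devices can complete more local steps in a round. Wu et al. [1] call this *step asynchronism*. It causes FedAvg [2] to give extra weight to fast clients, an effect known as *objective inconsistency* [3].

Theorem 1 of [1] bounds the damage. For non-negative strongly convex losses and a vanishing learning rate, it gives a limiting excess loss of

$$O\Big(\sum_i\omega_i\big(K_i/K_{\min}-1\big)F_i(x_*)\Big)\le O\big((\rho-1)F^*\big),\qquad \rho=K_{\max}/K_{\min}.$$

This bound involves neither the condition number nor the dimension. However, it concerns fixed step counts $K_i$, whereas the experiments of [1] also let the counts change between rounds. How much of the bound extends to that setting?

The average loss over time remains at most $\rho F^*$, but we show that individual rounds obey no such bound. Even with two clients, the loss can return repeatedly to an arbitrarily large multiple of $F^*$. What survives is a power law for the frequency of these spikes, and we find its exact exponent.

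**Table 1.** The exponent $p$. In the worst case, a fraction $\Theta(\Lambda^{-p})$ of rounds has loss above $\Lambda F^*$.

| $\rho$ | 2 clients | 20 clients | Any number | Any number, quadratic |
|---|---|---|---|---|
| 2 | 3 | 2.05 | 2 | 17.49 |
| 4 | 1.67 | 1.35 | 1.33 | 5 |
| 9 | 1.25 | 1.13 | 1.125 | 2.5 |

Our contributions are listed below. All concern non-negative, smooth, strongly convex losses in the small-learning-rate limit, with no restriction on dimension or condition number.

1. For every $M\ge2$, we prove upper and lower bounds on the spike frequency of FedAvg that match up to a factor depending only on $\rho$ (Theorem 1).
2. We do the same for quadratic losses with an unrestricted number of clients (Theorem 2). As $\rho\to1$, their exponent has order $(\rho-1)^{-2}$ instead of $(\rho-1)^{-1}$. Quadratic examples therefore understate the effect.
3. For an unrestricted number of clients, we show that running FedaGrac [1] with calibration rate $\lambda<1$ replaces $\rho$ by $\lambda+(1-\lambda)\rho$ in both exponents (Corollary 1).

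Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 builds the hard instances, Section 5 states the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**Objective inconsistency.** Wang et al. [3] identified the surrogate objective produced by unequal step counts and gave a two-client lower bound on its bias. FedNova [3], SCAFFOLD [4], FedLin [5] and FedaGrac [1] counter such bias through normalization or control variates. Charles and Konečný [6] analyzed the fixed points of local methods on quadratics, and M. Wang [7] obtained exact worst-case fixed-point errors. Our lower bounds concern trajectories that never settle at a fixed point.

**Time-varying systems and individual iterates.** Xiang et al. [8] showed experimentally that non-stationary client availability harms FedAvg, and noted the difficulty of finding a surrogate objective in that case. Last-iterate analyses of stochastic and subgradient methods [9], [10], [11] treat a fixed objective. We borrow from them the use of an earlier iterate as a comparison point. We know of no published result that determines the frequency of large losses under changing client weights.

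**Higher integrability.** Our tools have precedents in analysis. A Muckenhoupt $A_1$ weight on the line with constant $R$ has critical integrability exponent $R/(R-1)$ [12]. Lemma 3 is a one-sided, vector-valued version of this fact, proved in the manner of Riesz's rising sun lemma. Scalar arguments suffice for the exponent $\rho/(\rho-1)$. The vector version yields the sharp exponents for finite $M$ and for quadratics.

For linear equations with rough coefficients, higher integrability goes back to Meyers [13]. For non-autonomous parabolic equations, see the positive results in [14] and the counterexamples in [15]. Our geometric sequence of scenarios is modeled on staircase laminates [16]. We implement it by reiterated averaging [17], which here produces the non-anticipativity constraints of stochastic programming [18].

## 3 Preliminary and Problem Formulation

The $M$ clients minimize

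$$F(x)=\sum_{i=1}^M\omega_iF_i(x),\qquad \omega_i>0,\quad\sum_i\omega_i=1.$$

**Time-varying step asynchronism.** Fix integers $1\le K_{\min}<K_{\max}$ and let $\rho=K_{\max}/K_{\min}$. A *schedule* is a deterministic array of integers $K_{i,t}\in[K_{\min},K_{\max}]$. Write $\bar K_t=\sum_i\omega_iK_{i,t}$.

In round $t$, client $i$ starts at $x_t$ and takes $K_{i,t}$ steps

$$x\leftarrow x-\eta\big(g+\lambda(\nu_t-\nu_t^{(i)})\big),$$

where $g$ is a fresh stochastic gradient of $F_i$ at $x$. The server averages the final local models with weights $\omega_i$ to obtain $x_{t+1}$.

The choice $\lambda=0$ gives FedAvg and is our default. For $\lambda\in(0,1]$ we obtain FedaGrac. Its reference $\nu_t^{(i)}$ is the first or the average gradient of client $i$ in the previous round, and $\nu_t$ is the $\omega$-average of one such vector per client. The choices between first and average may depend on the schedule in any way. Round $0$ uses exact gradients at $x_0$ as references.

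**Assumption 1 (Smoothness and strong convexity).** For some $0<\mu\le L<\infty$, every $F_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Non-negativity).** Every $F_i$ is non-negative, and $F^*=F(x_*)=\min F$ is positive.

**Assumption 3 (Bounded variance).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

We do not impose the dissimilarity condition $\|\nabla F_i\|\le B\|\nabla F\|$ of [1]. Imposed everywhere, it forces all clients to share the minimizer $x_*$, which leaves no inconsistency to study.

**Spike frequency.** For an instance satisfying Assumptions 1–3, with a given starting point, define

$$S(\Lambda)=\limsup_{\eta\to0}\ \sup_{\text{schedules}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\Pr\big[F(x_t)>\Lambda F^*\big].$$

Let $S_M(\Lambda)$ be its supremum over all instances with $M$ clients, and let $S_\infty=\sup_MS_M$. Let $S_{\rm quad}(\Lambda)$ be the supremum over instances with quadratic losses and any number of clients.

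The following standard approximation reduces the problem to a flow.

**Lemma 1.** *Let $X(0)=x_0$, and let $\dot X=-\nabla f_t(X)$ on $[\eta t,\eta(t+1))$, where*

$$f_t=\sum_i\omega_i\big((1-\lambda)K_{i,t}+\lambda\bar K_t\big)F_i .$$

*Under Assumptions 1 and 3, there are $C,\eta_0>0$, independent of the schedule, such that $\|X(s)\|\le C$ and $\mathbb E\|x_t-X(\eta t)\|^2\le C\eta$ for all $s$, $t$ and $\eta\le\eta_0$.*

*Proof.* See Appendix A. ∎

For FedAvg, rescaling time by $K_{\min}$ gives

$$\dot X(s)=-\sum_ia_i(s)\,\omega_i\nabla F_i(X(s)),\qquad a(s)\in[1,\rho]^M,\tag{1}$$

with piecewise constant $a$. By convexity, every fixed point of comparison $y$ satisfies

$$\frac12\frac{d}{ds}\|X-y\|^2\le\sum_ia_i\,\omega_i\big(F_i(y)-F_i(X)\big).\tag{2}$$

**Remark.** Taking $y=x_*$ shows that the long-run average of $F(X)$ is at most $\rho F^*$. With fixed counts the flow converges, so its limiting loss is at most $\rho F^*$. With changing counts, Markov's inequality gives only $S(\Lambda)\le\rho/\Lambda$.

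## 4 Constructing the Hard Instances

The construction has two components. A schedule with many time scales makes FedAvg solve a multistage decision problem. We then choose the losses so that the optimal decisions lead to rare, large losses.

### 4.1 Separating the time scales

Fix integers $n\ge1$ and $b\ge2$, and put $\delta=1/b$ and $\beta=1-\delta$. Scenarios $k=0,\dots,n$ have probabilities

$$\pi_k=\delta\beta^k\quad(k<n),\qquad\pi_n=\beta^n .$$

A *design* consists of convex functions $\Phi_1,\dots,\Phi_M:\mathbb R^n\to[0,\infty)$ and speed profiles $a^0,\dots,a^n\in\{1,\rho\}^M$. Write $\Phi=\sum_i\Phi_i$ and $f^k=\sum_ia_i^k\Phi_i$.

A *plan* is a list of points $y^0,\dots,y^n\in\mathbb R^n$ with $y_j^k=y_j^n$ whenever $j\le k$. In other words, coordinate $j$ cannot distinguish the scenarios $k\ge j$. The cost of a plan is

$$J(y)=\sum_k\pi_kf^k(y^k).$$

**Lemma 2.** *Suppose that $J$ has a unique minimizing plan $y$, and that $\Phi(y^n)>\Lambda\Phi(y^0)$. For any aggregation weights and any $\varepsilon>0$, there is an instance satisfying Assumptions 1–3, with exact gradients, that has the following property. For every sufficiently small $\eta$, some schedule with values in $\{K_{\min},K_{\max}\}$ gives $F(x_t)>\Lambda F^*$ in a long-run fraction at least $\pi_n-\varepsilon$ of the rounds. If the $\Phi_i$ are quadratic, so is the instance.*

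*Proof.* See Appendix B. ∎

The schedule alternates among the scenarios $k\ge j$ too quickly for coordinate $j$ to respond, so that coordinate feels only their average force.

### 4.2 Choosing the losses

In both designs below, the optimal plan is the *staircase*

$$y^k=(\underbrace{1,\dots,1}_{k},0,\dots,0).$$

**A chain shared by $M$ clients.** Let $p$ be the exponent in Theorem 1 and let $\gamma=(1-\delta/p)^{-1}$. With the conventions $z_0=1$ and $z_{n+1}=0$, define

$$\Phi_i(z)=\sum_{\substack{0\le j\le n\\ j\equiv i\ (\mathrm{mod}\ M)}}\gamma^j|z_j-z_{j+1}|,\qquad a_i^k=\begin{cases}1,&i\equiv k\pmod M,\\ \rho,&\text{otherwise.}\end{cases}\tag{3}$$

The staircase stretches only link $k$ in scenario $k$. Thus the entire loss $\gamma^k$ falls on the current straggler.

**A martingale regression problem.** For $\alpha\in\{1,\rho\}$, put

$$\psi(\alpha)=\frac{1+\sqrt\rho}{(1+\rho)\sqrt\alpha},\qquad\phi(\alpha)=\frac{1-\delta\alpha\psi(\alpha)}{1-\delta}.$$

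Take a Markov chain $\alpha_0,\dots,\alpha_n$ on $\{1,\rho\}$ with $\alpha_0$ uniform, and set

$$Q_k=\prod_{j<k}\phi(\alpha_j),\qquad\xi_k=\psi(\alpha_k)Q_k\quad(k<n),\qquad\xi_n=Q_n/\alpha_n .$$

For small $\delta$, Appendix E chooses the transition probabilities so that $(\xi_k)$ is a martingale. Each path $i$ of the chain is one client, with

$$\Phi_i(z)=\frac{\Pr[i]}2\Big(\xi_0(i)+\sum_{j=1}^nz_j\big(\xi_j(i)-\xi_{j-1}(i)\big)\Big)^2,\qquad a_i^k=\alpha_k(i).\tag{4}$$

## 5 Theoretical Analysis

### 5.1 A covering inequality

Both upper bounds follow from one lemma. For piecewise continuous $u:[0,\infty)\to\mathbb R^m$ and $h:[0,\infty)\to(0,\infty)$, write $U(s,t)=\int_s^tu$ and $H(s,t)=\int_s^th$.

**Lemma 3.** *Let $N$ be a norm that is differentiable away from zero, and let $R>1$. Suppose that for all $s<t$ we have $U(s,t)\ne0$ and*

$$H(s,t)\,\big\langle\nabla N(U(s,t)),u(s)\big\rangle\le R\,h(s)\,N(U(s,t)).\tag{5}$$

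*Suppose also that $N(U(0,t))>\theta_0H(0,t)$ for all $t\ge t_0$. Then, for $0<\theta_*<\theta_0$ and $T>t_0$,*

$$\int_{t_0}^Th\cdot\mathbf 1\{N(u)<\theta_*h\}\,ds\le\Big(\frac{\theta_*}{\theta_0}\Big)^{1/(R-1)}H(0,T).$$

*Proof.* See Appendix C. ∎

### 5.2 Strongly convex objectives

**Theorem 1.** *Let $M\ge2$ and $p=1+\dfrac{M}{(M-1)(\rho-1)}$. Under Assumptions 1–3, FedAvg satisfies, for every $\Lambda\ge1$,*

$$\Lambda^{-p}\le S_M(\Lambda)\le(\rho^2/\Lambda)^{p}.$$

*The lower bound holds with exact gradients and any prescribed aggregation weights.*

*Proof.* See Appendix D. ∎

**Remark.** The lower bound is positive for every $\Lambda$. Hence no function of $\rho$ and $M$ alone bounds the limiting loss ratio under changing counts, even for two clients that each take 100 or 101 steps. The exponent also equals $\bar K/(\bar K-K_{\min})$, where $\bar K$ is the mean count of one straggler and $M-1$ clients at full speed.

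### 5.3 Quadratic objectives

**Theorem 2.** *Let $p=\dfrac{\rho+1}{(\sqrt\rho-1)^2}$. Under Assumptions 1–3, with quadratic losses and an unrestricted number of clients, FedAvg satisfies, for every $\Lambda\ge1$,*

$$\Lambda^{-p}\le S_{\rm quad}(\Lambda)\le(\rho/\Lambda)^p .$$

*Proof.* See Appendix E. ∎

**Remark.** Here (1) is a linear evolution equation with measurable symmetric coefficients. Integrating the tail bound shows that the long-run average of $(F(X)/F^*)^q$ is bounded uniformly over instances when $q<p$. The lower bound shows that it is not when $q>p$. In this sense $p$ is an exact Meyers-type exponent in the time variable.

### 5.4 Partial calibration

**Corollary 1.** *Let $\lambda\in[0,1)$ and $\rho_\lambda=\lambda+(1-\lambda)\rho$. Under Assumptions 1–3, FedaGrac satisfies, for every $\Lambda\ge1$,*

$$\Lambda^{-p}\le S_\infty(\Lambda)\le\rho\,(\rho_\lambda^2/\Lambda)^p\qquad\text{with }p=\frac{\rho_\lambda}{\rho_\lambda-1},$$

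$$\Lambda^{-p}\le S_{\rm quad}(\Lambda)\le\rho\,(\rho_\lambda/\Lambda)^p\qquad\text{with }p=\frac{\rho_\lambda+1}{(\sqrt{\rho_\lambda}-1)^2}.$$

*Proof.* See Appendix F. ∎

**Remark.** At $\lambda=1$, Lemma 1 gives $f_t=\bar K_tF$, so $S(\Lambda)=0$ for all $\Lambda>1$. Every smaller calibration rate leaves a power-law tail in the worst case.

## 6 Conclusion

When step counts vary over time, the constant-factor guarantee for FedAvg becomes a tail bound. We found its exact exponent for every number of clients, and for quadratic losses with an unrestricted number of clients.

The lower bounds concern FedAvg and partially calibrated FedaGrac at small learning rates. They use designed schedules, and their dimension and condition number grow with $\Lambda$. They do not show that independent random step counts cause spikes. The exact exponents for a fixed number of clients remain open for quadratic losses and for partial calibration.

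## Appendix A: Proof of Lemma 1

Constants may depend on the instance, $x_0$ and $K_{\max}$. Each $f_t$ is $\mu$-strongly convex and $LK_{\max}$-smooth, and $\|\nabla f_t(x_*)\|\le C$. Therefore

$$\tfrac12\tfrac d{ds}\|X-x_*\|^2\le-\mu\|X-x_*\|^2+C\|X-x_*\|,$$

so the flow is uniformly bounded.

Measure random vectors by their root mean square norm. We show by induction, ordered by round and then by local step, that all stochastic gradients have norm at most a constant $\Gamma\ge1$. No other constant below depends on $\Gamma$.

Under the induction hypothesis, every local step so far has norm at most $3\eta\Gamma$. By smoothness, every completed round satisfies

$$x_{t+1}=x_t-\eta\nabla f_t(x_t)+\eta(\zeta_t+\zeta_t')+O(\eta^2\Gamma).$$

Here $\zeta_t$ collects the fresh noise and $\zeta'_t$ collects the noise in the references, with $\zeta_0'=0$. Both $\zeta_t$ and $\zeta'_{t+1}$ are linear combinations of the noises of round $t$, with bounded deterministic coefficients.

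Put $X_t=X(\eta t)$ and $e_t=x_t+\eta\zeta_t'-X_t$. Since $X_{t+1}=X_t-\eta\nabla f_t(X_t)+O(\eta^2)$,

$$e_{t+1}=\Big[e_t-\eta\big(\nabla f_t(X_t+e_t)-\nabla f_t(X_t)\big)\Big]+\eta(\zeta_t+\zeta'_{t+1})+O(\eta^2\Gamma).$$

The bracket is determined before round $t$. For $\eta\le1/(LK_{\max})$, its length is at most $(1-\eta\mu)\|e_t\|$. The noise term has conditional mean zero. Young's inequality now gives

$$\mathbb E\|e_{t+1}\|^2\le(1-\eta\mu)\,\mathbb E\|e_t\|^2+C\eta^2+C\eta^3\Gamma^2 .$$

As $e_0=0$, we obtain $\mathbb E\|e_t\|^2\le C\eta+C\eta^2\Gamma^2$.

The next gradient is thus evaluated within $C\sqrt\eta+C\eta\Gamma$ of the bounded flow, and its norm is at most $C_1+C_1\eta\Gamma$. Enlarge $C_1\ge1$ to cover the initial references, and take $\Gamma=2C_1$ and $\eta\le1/(2C_1)$. This closes the induction and proves the lemma. ∎

**Consequence.** Fix $\Lambda'<\Lambda$. Chebyshev's inequality and the continuity of $F$ give

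$$\Pr[F(x_t)>\Lambda F^*]\le\mathbf 1\{F(X(s))>\Lambda'F^*\}+o(1)\qquad(\eta\to0),$$

uniformly over schedules, rounds $t$ and $s\in[\eta t,\eta(t+1)]$. Our upper bounds are continuous in $\Lambda$, so it suffices to prove them for the flow.

## Appendix B: Proof of Lemma 2

**Regularization.** Replace each $\Phi_i$ by its Moreau envelope with parameter $\tau$, plus $\frac\tau2\|z\|^2$. The new functions are non-negative, smooth and $\tau$-strongly convex, and quadratics remain quadratic. They converge to the old functions uniformly on compact sets as $\tau\to0$.

Plans form a linear space. On any small sphere around $y$ in this space, $J$ is strictly larger than $J(y)$. The same holds after regularization when $\tau$ is small, so by convexity the new optimal plan lies inside the sphere. We may therefore fix $\tau$ so that $\Phi(y^n)>\Lambda\Phi(y^0)$ holds for the new functions and their optimal plan. We keep the same notation for them.

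We have $\min\Phi>0$. Otherwise a constant plan would cost zero, whereas $J(y)\ge\pi_n\Phi(y^n)>0$.

With $d^k=\nabla f^k(y^k)$, optimality among plans is equivalent to

$$d_j^k=0\quad(k<j),\qquad\sum_{k\ge j}\pi_kd_j^k=0\qquad(j=1,\dots,n).\tag{6}$$

**The scenario signal.** Let $B$ be a large multiple of $b$, and put $\ell_j=B^{-3j}$. Implied constants below do not depend on $B$.

Let $\chi_j(s)=1$ if $b$ divides $\lfloor s/\ell_j\rfloor$, and $\chi_j(s)=0$ otherwise. Set $k(s)=j-1$ for the first $j\in\{1,\dots,n\}$ with $\chi_j(s)=1$. If there is no such $j$, set $k(s)=n$.

On each cell of the grid with spacing $b\ell_{j+1}$, the functions $\chi_1,\dots,\chi_j$ are constant. Under normalized Lebesgue measure on that cell, $\chi_{j+1},\dots,\chi_n$ are independent Bernoulli($\delta$) variables. In particular, scenario $k$ has long-run frequency $\pi_k$.

Write $Y(s)=y^{k(s)}$ and $d(s)=d^{k(s)}$. Two facts follow.

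- The coordinate $Y_j$ depends only on $\min\{k(s),j\}$, so it is constant on cells of length $\ell_j$.
- By (6), $d_j$ has integral zero on every cell of length $b\ell_{j+1}$.

**The instance and schedule.** Put $m_j=\ell_j/B^2$ and $\mathbf m=\operatorname{diag}(m_j)$, and define

$$F_i(x)=\Phi_i(\mathbf m^{-1/2}x)/\omega_i .$$

These functions satisfy Assumptions 1 and 2. Let $\eta'=\eta K_{\min}\le\ell_n/B$ and choose $K_{i,t}=K_{\min}\,a_i^{k(\eta't)}$. In the coordinates $Z=\mathbf m^{-1/2}X$, the flow (1) becomes

$$\mathbf m\dot Z=-\nabla f^{\tilde k(s)}(Z),\qquad\tilde k(s)=k(\eta'\lfloor s/\eta'\rfloor).$$

The signals $\tilde k$ and $k$ differ on a long-run fraction at most $1/B$ of the time.

**An approximate solution.** Define

$$W_j(s)=\frac B{\ell_j}\int_s^{s+\ell_j/B}Y_j\;-\;\frac1{m_j}\int_0^sd_j .$$

The first term is bounded, and it equals $Y_j(s)$ outside the last $1/B$ fraction of each $\ell_j$-cell. The second term is $O(b\ell_{j+1}/m_j)=O(1/B)$. Hence $W$ is bounded, and the long-run mean of $\|W-Y\|^2$ is $O(1/B)$.

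Differentiating gives $\mathbf m\dot W=-\nabla f^{k(s)}(Y)+O(1/B)$ almost everywhere. By smoothness, the residual

$$e=\mathbf m\dot W+\nabla f^{\tilde k(s)}(W)$$

has long-run mean square $O(1/B)$. Strong convexity gives

$$\frac12\frac d{ds}\langle Z-W,\mathbf m(Z-W)\rangle\le-\frac\tau2\|Z-W\|^2+\frac1{2\tau}\|e\|^2 .$$

After integration, $Z-W$ has long-run mean square $O(1/B)$. The same then holds for $Z-Y$.

**Final result.** Choose $r>0$, independently of $B$, such that $\Phi>\Lambda\min\Phi$ within distance $2r$ of $y^n$. The flow $Z$ is within $r$ of $y^n$ for a long-run fraction at least $\pi_n-O(1/B)$ of the time. Fix $B$ so that this exceeds $\pi_n-\varepsilon$. With exact gradients, Lemma 1 shows that for all small $\eta$, the point $\mathbf m^{-1/2}x_t$ is within $r$ of $Z$ throughout round $t$. ∎

## Appendix C: Proof of Lemma 3

By piecewise continuity, it suffices to bound $\int_Eh$ when $E\subset[t_0,T]$ is a finite union of compact intervals on which $N(u)<\theta_*h$. For a set $A$, write $H(A)=\int_Ah$.

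Call $[l,r]$ a *$\theta$-block* if

$$N(U(l,r))=\theta H(l,r)\quad\text{and}\quad N(U(s,r))<\theta H(s,r)\ \text{ for all }l<s<r .$$

**Covering step.** Let $\theta\ge\theta_*$, and suppose that $N(U(l,t))>\theta H(l,t)$ for all $t\in E\cap(l,r]$. We claim that finitely many non-overlapping $\theta$-blocks inside $[l,r]$ cover $E\cap[l,r]$, up to finitely many points.

Let $[s_1,t]$ be the rightmost non-degenerate component of $E\cap[l,r]$. The continuous function

$$s\mapsto\theta H(s,t)-N(U(s,t))$$

is positive on $[s_1,t)$ by the triangle inequality, and it is negative at $l$. Its largest zero $s_0<s_1$ gives a $\theta$-block $[s_0,t]$. Repeat on $[l,s_0]$, which contains fewer components. This proves the claim.

**Decay step.** Let $I=[l,r]$ be a $\theta$-block, and let $\theta_*\le\theta'<\theta$. For $t\in(l,r]$,

$$N(U(l,t))\ge N(U(l,r))-N(U(t,r))\ge\theta H(l,t)>\theta'H(l,t).$$

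The covering step therefore covers $E\cap I$ by $\theta'$-blocks inside $I$. Call their union $A$.

Consider the Lipschitz function $\varphi(s)=N(U(s,r))$, which has $\varphi(l)=\theta H(I)$ and $\varphi(r)=0$. Across a $\theta'$-block $I'$, it changes by at most $\theta'H(I')$, by the triangle inequality. At almost every other point, (5) gives

$$-\varphi'(s)\le R\,h(s)\,\frac{\varphi(s)}{H(s,r)}\le R\theta\,h(s).$$

Consequently $\theta H(I)\le\theta'H(A)+R\theta\big(H(I)-H(A)\big)$, which rearranges to

$$H(A)\le\Big(1+\frac{1-\theta'/\theta}{R-1}\Big)^{-1}H(I).$$

**Final result.** The second hypothesis of the lemma lets us cover $E$ by $\theta_0$-blocks in $[0,T]$. Apply the decay step $k$ times, each with ratio $\theta'/\theta=(\theta_*/\theta_0)^{1/k}$. This yields

$$H(E)\le\Big(1+\frac{1-(\theta_*/\theta_0)^{1/k}}{R-1}\Big)^{-k}H(0,T).$$

Letting $k\to\infty$ proves the lemma. ∎

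## Appendix D: Proof of Theorem 1

Put $R=\rho-(\rho-1)/M$. Then $R-1=(\rho-1)(1-1/M)=1/(p-1)$.

**Upper bound.** We may assume $\Lambda>\rho^2$. Along the flow (1), set

$$c_i(s)=\omega_iF_i(X(s)),\qquad u=a,\qquad h=\langle a,c\rangle\ge F(X).$$

Integrating (2) over $[s,t]$ with $y=X(s)$ gives

$$H(s,t)\le\langle U(s,t),c(s)\rangle.\tag{7}$$

Choose

$$q=\frac{M\rho}{\rho-1},\qquad N(U)=\Big(\frac1M\sum_j|U_j|^q\Big)^{1/q}.$$

The vector $U$ has positive entries, and $a_j\le\rho a_i$ for all $i,j$. Young's inequality gives

$$\frac{U_i}{a_i}\sum_jU_j^{q-1}a_j\le U_i^q+\rho\sum_{j\ne i}\Big(\frac{U_i^q}q+\Big(1-\frac1q\Big)U_j^q\Big)=R\sum_jU_j^q .$$

The equality holds because $1+\rho(M-1)/q=\rho(1-1/q)=R$. Multiply by $a_ic_i\ge0$ and sum over $i$. Since $\partial_jN(U)/N(U)=U_j^{q-1}/\sum_lU_l^q$, we get

$$\langle U,c\rangle\,\langle\nabla N(U),a\rangle\le R\,h\,N(U).$$

Together with (7), this proves (5).

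Inequality (2) with $y=x_*$ gives $H(0,t)\le\rho F^*t+O(1)$, while $N(U(0,t))\ge t$. Thus any $\theta_0<1/(\rho F^*)$ is admissible in Lemma 3.

Whenever $F(X)>\Lambda F^*$, we have $h>\Lambda F^*$ and $N(u)\le\rho<\theta_*h$, where $\theta_*=\rho/(\Lambda F^*)$. By Lemma 3, the long-run fraction of such times is at most

$$\frac\rho\Lambda\Big(\frac{\rho^2}\Lambda\Big)^{1/(R-1)}\le\Big(\frac{\rho^2}\Lambda\Big)^p .$$

**Lower bound.** We show that the staircase is the unique optimal plan for design (3). Let $w_{jk}$ be the weight of link $j$ in scenario $k$. It equals $1$ if $j\equiv k\pmod M$ and $\rho$ otherwise.

For any plan and any $j<n$, put $D_j=|y_j^n-y_{j+1}^n|$. In scenario $k$, each link $j<k$ has length $D_j$. The lengths of all links sum to at least $1$. Hence

$$f^k(y^k)\ge\sum_{j<k}w_{jk}\gamma^jD_j+\gamma^k\Big(1-\sum_{j<k}D_j\Big)+\sum_{j>k}(\gamma^j-\gamma^k)\,|y_j^k-y_{j+1}^k| .$$

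The staircase costs $\sum_k\pi_k\gamma^k$. It is the only plan for which all $D_j$, and all lengths in the last sum, vanish. Averaging over $k$, it is therefore the unique optimum provided that

$$\mathbb E[w_{jk}\mid k>j]>\mathbb E[\gamma^{k-j}\mid k>j]\qquad\text{for all }j<n,\quad k\sim\pi.\tag{8}$$

Let $m=n-j$. Given $k>j$, the variable $G=k-j$ takes values in $\{1,\dots,m\}$. On this range, $\Pr[G\ge i]=\beta^{i-1}$ and $\Pr[G=i]\ge\delta\beta^{i-1}$. Because $\beta^{i-1}$ decreases, multiples of $M$ carry at most a $1/M$ share of $\sum_{i=1}^m\beta^{i-1}$. Thus

$$\mathbb E[w_{jk}\mid k>j]\ge1+(R-1)(1-\beta^m).$$

The definition of $\gamma$ gives $(\gamma-1)/(1-\gamma\beta)=1/(p-1)=R-1$. Therefore

$$\mathbb E\gamma^G=1+(\gamma-1)\sum_{i=1}^m(\gamma\beta)^{i-1}=1+(R-1)\big(1-(\gamma\beta)^m\big).$$

Since $\beta<\gamma\beta<1$, inequality (8) follows.

Finally, $\Phi(y^0)=1$ and $\Phi(y^n)=\gamma^n$. Take the least $n$ with $\gamma^n>\Lambda$. Lemma 2 gives $S_M(\Lambda)\ge\beta^n$. As $\delta\to0$, we have $n\delta\to p\ln\Lambda$, and so $\beta^n\to\Lambda^{-p}$. ∎

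## Appendix E: Proof of Theorem 2

**Upper bound.** We may assume $\Lambda>\rho$. Each non-negative quadratic can be written as $\omega_iF_i(x)=\frac12\|r_i(x)\|^2$ with $r_i$ affine. Stack the $r_i$ into one vector $r$, and let $D(s)$ multiply block $i$ by $a_i(s)$. Use the Euclidean norm for $N$, and put

$$u=D\,r(X),\qquad h=\langle u,r(X)\rangle\ge2F(X).$$

For quadratics, (2) sharpens to the identity

$$\tfrac12\tfrac d{ds}\|X-y\|^2=\langle u,r(y)\rangle-h.\tag{9}$$

Fix $s<t$, and write $U=U(s,t)$ and $r=r(X(s))$. Taking $y=X(s)$ in (9) gives $0<H(s,t)\le\langle U,r\rangle$. In particular $U\ne0$. Let $e=U/\|U\|$.

We use the inequalities of Kantorovich and Buzano at time $s$. From $(D-I)(\rho I-D)\succeq0$ we obtain

$$2\sqrt\rho\,\|u\|\|r\|\le\|u\|^2+\rho\|r\|^2\le(1+\rho)h .$$

The reflected vector $2\langle e,r\rangle e-r$ has norm $\|r\|$, so

$$\langle e,u\rangle\langle e,r\rangle\le\tfrac12\big(h+\|u\|\|r\|\big)\le Rh,\qquad R=\frac{(1+\sqrt\rho)^2}{4\sqrt\rho}.$$

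If $\langle e,u\rangle\le0$, then (5) is immediate. Otherwise it follows from this bound and $H(s,t)\le\|U\|\langle e,r\rangle$.

Taking $y=x_*$ in (9) gives $H(0,t)\le\sqrt{2F^*}\,\|U(0,t)\|+O(1)$. Since $H(0,t)\to\infty$, any $\theta_0<(2F^*)^{-1/2}$ is admissible. Also, (2) gives $H(0,T)\le2\rho F^*T+O(1)$.

Whenever $F(X)>\Lambda F^*$, we have $h>2\Lambda F^*$. Because $\|u\|^2\le\rho h$, this implies $\|u\|<\theta_*h$ with $\theta_*=\sqrt{\rho/(2\Lambda F^*)}$. By Lemma 3, the long-run fraction of such times is at most

$$\Big(\frac\rho\Lambda\Big)^{1+\frac1{2(R-1)}}=\Big(\frac\rho\Lambda\Big)^p .$$

**Lower bound: the martingale.** Consider design (4). The sequence $(\xi_k)$ is a martingale for the filtration of the chain if

$$\mathbb E[\psi(\alpha_{k+1})\mid\alpha_k]=\frac{\psi(\alpha_k)}{\phi(\alpha_k)}\quad(k\le n-2),\qquad\mathbb E[1/\alpha_n\mid\alpha_{n-1}]=\frac{\psi(\alpha_{n-1})}{\phi(\alpha_{n-1})}.\tag{10}$$

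Direct calculation gives $1/\rho<\psi(\rho)<\psi(1)<1$ and

$$\phi(1)=1+\delta\,\frac{\rho-\sqrt\rho}{1+\rho}+O(\delta^2),\qquad\phi(\rho)=1-\delta\,\frac{\sqrt\rho-1}{1+\rho}+O(\delta^2).$$

For small $\delta$, the right-hand sides of (10) lie strictly between $\psi(\rho)$ and $\psi(1)$. So (10) determines transition probabilities in $(0,1)$. Before the last step, they satisfy

$$\Pr[1\to\rho]=\frac{\delta\rho}{1+\rho}+O(\delta^2),\qquad\Pr[\rho\to1]=\frac{\delta}{1+\rho}+O(\delta^2).$$

**Optimality of the staircase.** Put $\Delta_j=\xi_j-\xi_{j-1}$. These increments are non-zero and orthogonal, so $\Phi$ has a positive definite Hessian. Hence every $f^k$ does too, and $J$ is strictly convex.

At the staircase, $d_j^k=\mathbb E[\alpha_k\xi_k\Delta_j]$. This vanishes for $k<j$ by the martingale property. The definitions also give

$$\pi_k\alpha_k\xi_k=\beta^kQ_k-\beta^{k+1}Q_{k+1}\quad(k<n),\qquad\pi_n\alpha_n\xi_n=\beta^nQ_n .$$

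Telescoping yields

$$\sum_{k\ge j}\pi_kd_j^k=\beta^j\,\mathbb E[Q_j\Delta_j]=0,$$

because $Q_j$ depends only on $\alpha_0,\dots,\alpha_{j-1}$. Thus (6) holds, and the staircase is the unique optimal plan.

**Growth of the loss.** Let

$$v_k=\big(\mathbb E[Q_k^2\mathbf 1\{\alpha_k=1\}],\ \mathbb E[Q_k^2\mathbf 1\{\alpha_k=\rho\}]\big)^\top,\qquad v_0=(\tfrac12,\tfrac12)^\top .$$

For $k\le n-2$, we have $v_{k+1}=Av_k$, where $A$ has non-negative entries and

$$A=I+\frac\delta{1+\rho}\begin{pmatrix}\rho-2\sqrt\rho&1\\ \rho&1-2\sqrt\rho\end{pmatrix}+O(\delta^2).$$

Both row sums of $A$ are at least $\gamma'=1+\delta/p-C\delta^2$, where $C$ depends only on $\rho$. Therefore $v_{n-1}\ge(\gamma')^{n-1}v_0$ entrywise, and

$$2\Phi(y^n)=\mathbb E\xi_n^2\ge\mathbb E\xi_{n-1}^2\ge(\gamma')^{n-1}\,\mathbb E\xi_0^2=2(\gamma')^{n-1}\Phi(y^0).$$

Take the least $n$ with $(\gamma')^{n-1}>\Lambda$. Lemma 2 gives $S_{\rm quad}(\Lambda)\ge\beta^n$, which tends to $\Lambda^{-p}$ as $\delta\to0$. ∎

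## Appendix F: Proof of Corollary 1

**Upper bounds.** Put $\underline a_t=(1-\lambda)K_{\min}+\lambda\bar K_t$, which lies in $[K_{\min},K_{\max}]$. Since $\bar K_t\ge K_{\min}$, the effective counts in Lemma 1 satisfy

$$\underline a_t\le(1-\lambda)K_{i,t}+\lambda\bar K_t\le\rho_\lambda\,\underline a_t .$$

Changing time at rate $\underline a_t$ gives the flow (1) with ratio $\rho_\lambda$. This change distorts long-run frequencies by a factor of at most $\rho$. Now apply the flow bounds of Appendices D and E. For every $M$, the exponent in Theorem 1 at ratio $\rho_\lambda$ is at least $\rho_\lambda/(\rho_\lambda-1)$.

**Lower bounds.** Fix $\varepsilon\in(0,\frac12)$ and put

$$\bar K=K_{\min}+\varepsilon(K_{\max}-K_{\min}),\qquad\rho'=\frac{(1-\lambda)K_{\max}+\lambda\bar K}{(1-\lambda)K_{\min}+\lambda\bar K}.$$

Take either design with ratio $\rho'$, and give each of its $M$ clients the aggregation weight $\varepsilon/M$. For each client, add a twin of the same weight that is fast exactly when that client is slow. Add one more client, of weight $1-2\varepsilon$, that is always slow. All added clients have $\Phi_i=0$, so $J$ is unchanged.

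Now $\bar K_t=\bar K$ in every round. The effective counts therefore take two fixed values with ratio $\rho'$. The proof of Lemma 2 applies, with $\eta'$ equal to $\eta$ times the smaller value. It gives the lower bounds of Theorems 1 and 2 at ratio $\rho'$. Let $\varepsilon\to0$, so that $\rho'\to\rho_\lambda$, and for the first bound also let $M\to\infty$. ∎
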